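# Robust Mahalanobis Metric Learning with Slack: A Tight Trade-off between Precision and Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mahalanobis metric can be learned under adversarial label noise by minimizing the number of violated similarity and dissimilarity constraints. For $n$ constraints in $\mathbb R^d$, the known algorithms have $d^2$ in the exponent of their running time. We ask how much of this cost comes from enforcing the distance thresholds exactly. We show that if a threshold may be missed by a factor of $1+\delta$, then the optimal number of violations can be matched in time $2^{O(\Lambda)}$, where
$$\Lambda=d\log n+d^2\log\Big(1+\frac{\log n}{\delta^2d}\Big).$$
Under the Exponential Time Hypothesis, this exponent is optimal for all $n\ge d^7$ and $1/n\le\delta\le1$. In particular, any fixed slack lowers the exponent of $n$ to $\Theta(d)$. We also obtain a nearly-linear time $(1+\varepsilon)$-approximation whose dependence on $\varepsilon$ is $\varepsilon^{-d}$, and an $O(d/\delta)$-approximation in time polynomial in $d$. No bounds on norms or condition numbers are assumed.

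## 1 Introduction

A Mahalanobis metric on $\mathbb R^d$ is specified by a positive semidefinite matrix $A$. The squared distance between $p$ and $q$ is $A[p-q]$, where $A[v]:=v^TAv$. In metric learning we are given similar pairs, which should be at distance at most $u$, and dissimilar pairs, which should be at distance at least $\ell$. To withstand corrupted labels, Ihara, Mohammadi, Sgherzi and Sidiropoulos [14] proposed to minimize the number of pairs that fail these requirements. They gave an approximation scheme for every fixed $d$.

After dividing each difference $p-q$ by its threshold, an instance consists of two multisets $\mathcal S,\mathcal D$ of nonzero vectors in $\mathbb Q^d$, with $n=|\mathcal S|+|\mathcal D|\ge2$. For $\delta\ge0$, let
$$\mathsf{cost}_\delta(A)=|\{v\in\mathcal S:A[v]>1+\delta\}|+|\{v\in\mathcal D:A[v]<1\}|,\qquad \mathsf{opt}=\min_{A\succeq0}\mathsf{cost}_0(A).$$

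In the experiments of [14], $u$ and $\ell$ are percentiles of the observed distances, so their exact values carry little meaning. The algorithm nevertheless treats them as infinitely precise. We ask what this precision costs: *how fast can one find $A\succeq0$ with $\mathsf{cost}_\delta(A)\le\mathsf{opt}$?* The benchmark remains the optimum for the original thresholds.

### 1.1 Our Contribution

We determine the answer up to a constant factor in the exponent. Logarithms are base 2, and $\Lambda=\Lambda(n,d,\delta)$ is the function in the abstract.

**Theorem 1.1.** *For any $\delta\in[1/n,1]$, there is a deterministic algorithm that computes $A\succeq0$ with $\mathsf{cost}_\delta(A)\le\mathsf{opt}$, in time $2^{O(\Lambda)}$ times a polynomial in the bit length of the input.*

**Theorem 1.2.** *There are constants $c,d_0>0$ and a deterministic reduction with the following properties. Its input consists of $d\ge d_0$, $n\ge d^7$, $\delta\in[1/n,1]$, and a 3-CNF formula with at most $c\Lambda$ clauses. In time $n^{O(1)}$ it outputs an integer $k$ and an instance with at most $n$ constraints in $\mathbb R^d$, with entries of $O(\log n)$ bits.*

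- *If the formula is satisfiable, then $\mathsf{opt}\le k$.*
- *Otherwise, $\mathsf{cost}_\delta(A)>k$ for every $A\succeq0$.*

Under the Exponential Time Hypothesis (ETH), the complexity of the problem is therefore $2^{\Theta(\Lambda)}$; Section 3.4 makes this precise. There are three regimes.

| Range | Running time |
|---|---|
| $\log n\le\delta^2d$ | $n^{\Theta(d/\delta^2)}$ |
| $\delta^2d\le\log n\le d$ | $\big(2\log n/(\delta^2d)\big)^{\Theta(d^2)}$ |
| $\log n\ge d$ | $n^{\Theta(d)}\,\delta^{-\Theta(d^2)}$ |

Thus a slack as small as $\delta=n^{-1/d}$ already gives time $n^{O(d)}$. In the last regime, the $\Theta(d^2)$ parameters of the metric are paid for in $1/\delta$, and the exponent of $n$ is only linear in $d$.

The same saving carries over to approximation algorithms. In the next two theorems we count arithmetic operations. The algorithms succeed with probability $2/3$, which repetition amplifies.

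**Theorem 1.3.** *For any $\varepsilon,\delta\in(0,1]$, one can compute $A\succeq0$ with $\mathsf{cost}_\delta(A)\le(1+\varepsilon)\mathsf{opt}$ in either of the running times*

$$\text{(a)}\quad n\log n\cdot\varepsilon^{-d}\,(2d/\delta)^{O(d^2)},\qquad\qquad\text{(b)}\quad n\log n\cdot(2/\varepsilon)^{O(d\,\delta^{-2}\log(2d/\delta))}.$$

**Theorem 1.4.** *For any $\delta\in(0,1]$, one can compute $A\succeq0$ with $\mathsf{cost}_\delta(A)\le O(d/\delta)\cdot\mathsf{opt}$ in time $n\log n\cdot(2d/\delta)^{O(1)}$.*

### 1.2 Related Work

The closest work is [14], which formulates the problem without slack as an LP-type problem of combinatorial dimension $O(d^2)$. This gives an exact algorithm with running time $n^{O(d^2)}$, and an approximation scheme with running time $n(\log n/\varepsilon)^{O(d^2)}$, up to factors depending on $d$. Theorem 1.1 of [14] is stated with exponent $O(d)$, but its proof yields $O(d^2)$. Our results show that an exponent linear in $d$ is attainable with slack, and how much slack it requires. In polynomial time, repeatedly deleting a minimal infeasible subsystem gives an $O(d^2)$-approximation, as for linear systems [3]. Theorem 1.4 improves this to $O(d)$ for fixed $\delta$.

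Relaxing a margin to speed up agnostic learning has been studied for halfspaces [5, 9], where the data and the hypothesis lie in unit balls. Gao et al. [10] approximate minimum-volume ellipsoids with outliers, with guarantees that depend on the condition number. In our problem the optimal matrix may be singular and arbitrarily large, and an outlier may be arbitrarily long.

We use several existing ideas.

- Lemma 2.1 combines column pivoting [7] with a count similar to that of bases with few violations [18]. Robust coresets [1] are another way of normalizing data that contain outliers.
- Lemma 2.2 is a known bound for volumetric spanners [13, 6].
- The rounding in Lemma 2.3 follows Alon and Klartag [2], whose bounds for sketching inner products contain the same logarithm as $\Lambda$. Sketches of quadratic forms are studied in [4].
- Section 2.3 uses rank-one LogDet updates as in ITML [8]. The proof of Theorem 1.3(b) uses the reduction from online learning of Diakonikolas, Kane and Manurangsi [9].
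- Lower bounds of the form $n^{\Omega(d)}$ are known for maximum feasible subsystems [11], and Section 3.2 is in that spirit. The dependence on $\delta$ requires the different construction of Section 3.3.

### 1.3 Organization

Section 2 presents the algorithms. Section 3 proves the lower bound. Section 4 concludes with open problems.

## 2 Mahalanobis Metric Learning in a Frame of $d$ Constraints

We first show that $d$ well-chosen similarity constraints fix a coordinate system in which some near-optimal matrix has bounded determinant and no tiny eigenvalue. We then search for this matrix in three ways. Throughout this section, $\eta=\delta/100$. We may assume that $\delta$ is a power of two.

### 2.1 Choosing a Frame

Fix integers $k,m\ge0$, and let $N=k+m+d$. The following procedure takes a set $J\subseteq[N]$ of size $d$. Ties are broken by a fixed order.

> **Algorithm 1:** $\mathsf{Frame}(J)$
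>
> 1. Form a pool consisting of $\mathcal S$ and $N$ dummy zero vectors.
> 2. For $j=1,\dots,\max J$, remove from the pool a vector farthest from the span of the pivots chosen so far. If $j\in J$, make it a *pivot*. Otherwise *discard* it.
> 3. Let $V$ be the span of the pivots, $\mathcal S'$ the vectors of $\mathcal S$ that were not discarded, and $\mathcal D'=\mathcal D\cap V$. Let $z=|\mathcal S|-|\mathcal S'|$.

The span changes at most $d$ times. Using linear-time selection, the procedure takes time $(n+N)d^{O(1)}$.

If a pivot fails to enlarge the span, then the entire pool already lies in that span. Hence $\mathcal S'\subseteq V$, and the first $r=\dim V$ pivots $b_1,\dots,b_r$ form a basis of $V$. Let $b_1^*,\dots,b_r^*$ be their unnormalized Gram–Schmidt vectors, and use these as coordinates to identify $V$ with $\mathbb R^r$. The matrix $B$ with columns $b_i$ is then unit triangular.

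Moreover, $\mathcal S'\subseteq[-1,1]^r$. Indeed, the $i$-th coordinate of $b_1,\dots,b_{i-1}$ is zero. Any other $v\in\mathcal S'$ was in the pool when $b_i$ was chosen, so
$$|\langle v,b_i^*\rangle|/\|b_i^*\|\le\operatorname{dist}(v,\operatorname{span}(b_1,\dots,b_{i-1}))\le\|b_i^*\|.$$

We call $(\mathcal S',\mathcal D')$ the *reduced instance*, and denote its cost function by $\mathsf{cost}'$. Any positive semidefinite form $A$ on $V$ extends to $\mathbb R^d$ as $A[Px]+\lambda\|x-Px\|^2$, where $P$ is the orthogonal projection onto $V$. Taking $\lambda=\max_{v\in\mathcal D\setminus V}\|v-Pv\|^{-2}$ (or $0$ if there is no such $v$) satisfies all of $\mathcal D\setminus V$. The extension therefore has
$$\mathsf{cost}_\delta\le z+\mathsf{cost}'_\delta(A).\tag{1}$$

**Lemma 2.1.** *Suppose that $k\ge\mathsf{opt}$. For at least a $(1+\frac{k}{m+1})^{-d}$ fraction of the sets $J$, there is an $r\times r$ matrix $A_\circ$ such that*
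$$A_\circ\succeq(\eta/r)I,\qquad A_\circ[b_i]\le2\ \text{ for all } i,\qquad \mathsf{cost}'_\eta(A_\circ)\le\mathsf{opt},\qquad z+\mathsf{cost}'_\eta(A_\circ)\le\mathsf{opt}+m.$$

*Proof.* Let $A_*$ be optimal. Call a vector of the pool *good* if $A_*[v]\le1$. Call $J$ *successful* if all pivots are good and at most $m$ good vectors are discarded.

For a $d$-element set $Y\subseteq[m+d]$, run the same process with a different rule: a removed vector becomes a pivot exactly when it is the $i$-th good vector removed, for some $i\in Y$. At most $k$ vectors are not good, so the last pivot is chosen by step $N$. The steps at which pivots are chosen form a successful set $J$. Since $\mathsf{Frame}(J)$ reproduces this run, $J$ determines $Y$. The fraction of successful sets is thus at least
$$\binom{m+d}{d}\Big/\binom{k+m+d}{d}=\prod_{i=1}^d\frac{m+i}{k+m+i}\ge\Big(1+\frac k{m+1}\Big)^{-d}.$$

For a successful $J$, let $A_\circ=A_*|_V+(\eta/r)I$ in the new coordinates. Every good $v\in\mathcal S'$ lies in $[-1,1]^r$, so $A_\circ[v]\le1+\eta$. Every vector of $\mathcal D'$ satisfied by $A_*$ is satisfied by $A_\circ$. Finally, all but at most $m$ of the discarded vectors are violated by $A_*$. ∎

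We call $A_\circ$ the *target*. If $r=0$, the reduced instance is empty and there is nothing to solve. Otherwise, since our bounds increase with the dimension, we write $d$ for $r$ when working in the reduced instance.

Since $\det B=1$, Hadamard's inequality gives
$$\det A_\circ=\det(B^TA_\circ B)\le2^d.\tag{2}$$
Hence all eigenvalues of $A_\circ$ lie in $[1/\kappa,\kappa]$, where $\kappa=(2d/\eta)^d$.

Say that $A\succeq0$ is *close* to the target if $|A[v]-A_\circ[v]|\le10\eta A_\circ[v]$ for all $v\in\mathcal S'\cup\mathcal D'$. We have $(1+\eta)(1+10\eta)/(1-10\eta)\le1+\delta$, so a close matrix satisfies
$$\mathsf{cost}'_\delta\big(A/(1-10\eta)\big)\le\mathsf{cost}'_\eta(A_\circ).\tag{3}$$

Each of our algorithms generates candidate matrices, extends them as in (1), and returns the one with the smallest $\mathsf{cost}_\delta$.

### 2.2 An Algorithm with No Loss in Accuracy

**Lemma 2.2** ([13, 6]). *Let $U$ be a finite set spanning $\mathbb R^d$. There exist $u_1,\dots,u_{2d}\in U$, with repetitions allowed, such that $M=\sum_iu_iu_i^T$ is invertible and $M^{-1}[x]\le1$ for all $x\in U$.*

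*Proof.* Choose the $u_i$ to maximize $\det M$. Since $\sum_iM^{-1}[u_i]=d$, some $u_i$ has $M^{-1}[u_i]\le1/2$. Replacing it by $x$ multiplies the determinant by
$$(1-M^{-1}[u_i])(1+M^{-1}[x])+(u_i^TM^{-1}x)^2\ge(1+M^{-1}[x])/2.$$
This factor is at most $1$. ∎

**Lemma 2.3.** *Let $\delta\ge1/n$. Given a reduced instance, one can list $2^{O(\Lambda)}$ positive semidefinite matrices, in polynomial time per matrix, so that if a target exists then one of them is close to it.*

*Proof.* Let $U=\mathcal S'\cup\mathcal D'$. It contains $b_1,\dots,b_d$, so it spans $\mathbb R^d$ and $d\le n$. For $v\in U$, let $\hat v=v/\sqrt{A_\circ[v]}$.

*Step 1: normalization.* Apply Lemma 2.2 to the vectors $\hat v$, obtaining $\hat M=\sum_{i\le2d}v_iv_i^T/A_\circ[v_i]$. Guess the vectors $v_i$, and guess each ratio $A_\circ[v_i]/\|v_i\|^2\in[1/\kappa,\kappa]$ to within a factor of two. There are $O(n\log\kappa)^{2d}=n^{O(d)}$ guesses. The correct one gives a rational matrix $M$ with $\hat M\preceq M\preceq2\hat M$.

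Rounding the diagonal factor in the $LDL^T$ decomposition of $M$ up to powers of four gives a rational $T$ with $\hat M\preceq TT^T\preceq8\hat M$. Set $x_v=T^{-1}\hat v$ and $G=A_\circ^{1/2}T$. Then
$$\|x_v\|\le1,\qquad\|Gx_v\|=1,\qquad\|G\|_F^2\le8\operatorname{tr}(A_\circ\hat M)=16d.$$

*Step 2: projection.* Let $R=\lceil C\eta^{-2}\log2n\rceil$ for a large constant $C$, and let $t=\min\{d,R\}$. If $t=d$, put $H=G$. Otherwise, the Johnson–Lindenstrauss lemma [16] gives a linear map $\Pi$ into $\mathbb R^R$ that preserves, within $1\pm\eta$, the squared lengths of the vectors $Gx_v$ and of the columns of $G$. Put $H=\Pi G$. In both cases $H$ is a $t\times d$ matrix with $\|H\|_F^2\le32d$ and $|\,\|Hx_v\|^2-1|\le\eta$.

*Step 3: rounding.* Let $s=1/\lceil\sqrt R\rceil$. Round each entry of $H$ to an adjacent multiple of $s$, independently and without bias. Do this twice independently, obtaining $H_j=H+E_j$ for $j=1,2$. For $\|x\|\le1$ and fixed $y$, Hoeffding's inequality gives
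$$\Pr[\,|y^TE_jx|>a\,]\le2\exp(-2a^2R/\|y\|^2).$$

Fix $x=x_v$. A union bound over a $\frac12$-net of the unit sphere of $\mathbb R^t$, of size at most $5^t$, shows that $\|E_1x\|\le4$ except with probability $2\cdot5^te^{-8R}\le2e^{-6R}$. In that case $\|H_1x\|\le6$. Now
$$\langle H_1x,H_2x\rangle=\|Hx\|^2+\langle E_1x,Hx\rangle+\langle H_1x,E_2x\rangle.$$
Each of the last two terms exceeds $\eta$ in absolute value with probability at most $2e^{-\eta^2R/18}$, where for the last one we condition on $H_1$. By a union bound over $U$, some outcome has the following property: the numbers $\alpha_v=\langle H_1T^{-1}v,H_2T^{-1}v\rangle$ satisfy
$$|\alpha_v-A_\circ[v]|\le3\eta A_\circ[v]\qquad\text{for all }v\in U.\tag{4}$$

Each $H_j/s$ is an integer point of norm at most $13\sqrt{dR}$ in $\mathbb R^{td}$. By a volume comparison, there are $O(\sqrt{R/t})^{td}$ such points. Whether $t=R$ or $t=d$, the logarithm of this number is $O(d^2\log(1+R/d))=O(\Lambda)$. We enumerate all pairs $H_1,H_2$.

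*Step 4: restoring positivity.* For each guess, we look for $A$ satisfying
$$0\preceq A\preceq2\kappa I,\qquad(1-5\eta)\alpha_v\le A[v]\le(1+5\eta)\alpha_v\quad\text{for all }v\in U.$$
When (4) holds, this convex set contains every $A$ with $(1-\eta)A_\circ\preceq A\preceq(1+\eta)A_\circ$. It therefore contains a ball of radius $\eta^2/d$, and the ellipsoid method [12] finds a rational point in it in polynomial time. We abandon any guess that takes longer. By (4), the point found is close to the target. ∎

*Proof of Theorem 1.1.* Take $k=n$ and $m=0$, and try all $\binom{n+d}{d}\le(n+1)^d$ sets $J$. For one of them, Lemma 2.1 provides a target with $z+\mathsf{cost}'_\eta(A_\circ)\le\mathsf{opt}$. Apply Lemma 2.3, followed by (3) and (1). ∎

### 2.3 Algorithms with Nearly-Linear Running Time

We try all $k\in\{0,1,2,4,\dots,2^{\lceil\log n\rceil}\}$, and analyze a value with $\mathsf{opt}\le k\le2\,\mathsf{opt}$. The set $J$ is now chosen uniformly at random. The determinant bound (2) yields a net whose size does not depend on $n$.

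**Lemma 2.4.** *One can list $(2d/\delta)^{O(d^2)}$ positive semidefinite matrices so that every target is close to one of them.*

*Proof.* Write $A_\circ=G^TG$, where $G$ has orthogonal rows $g_1,\dots,g_d$. Then $\|g_i\|^2\ge\eta/d$, and $\prod_i\|g_i\|\le2^{d/2}$ by (2). Let $s=\eta^2/d^2$, and round $G/s$ to the nearest integer matrix $Z$. For every $x$,
$$\|(sZ-G)x\|\le sd\|x\|\le\eta\|Gx\|.$$
So $s^2Z^TZ$ is close to $A_\circ$.

Let $e_i=\lceil\log(\|g_i\|/s)\rceil\ge0$. The entries in row $i$ of $Z$ have absolute value at most $2^{e_i}$, and $\sum_ie_i\le E:=d\log(3/s)$. There are at most $2^{E+d}$ such tuples $(e_i)$, and each allows at most $3^{d^2}2^{dE}$ matrices $Z$. ∎

*Proof of Theorem 1.3(a).* Take $m=\lfloor\varepsilon k/4\rfloor\le\varepsilon\,\mathsf{opt}/2$. By Lemma 2.1, a random $J$ has a target with probability at least $(\varepsilon/5)^d$. Draw $O((5/\varepsilon)^d)$ sets $J$. For each, try all matrices of Lemma 2.4, rescaled as in (3). ∎

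**Replacing the net by updates.** We maintain a positive definite matrix $W$, starting from $W=BB^T$, and put $A=W^{-1}$. A *mistake* is a vector $v\in\mathcal S'$ with $A[v]>1+10\eta$, or a vector $v\in\mathcal D'$ with $A[v]<1-10\eta$. The value $\mathsf{cost}'_\delta(A/(1-10\eta))$ is at most the number of mistakes, and we record every such rescaled iterate as a candidate.

An *update* picks a mistake $v$ uniformly at random and replaces $W$ by
$$W^+=W+\sigma\eta\,\frac{vv^T}{A[v]},$$
where $\sigma=1$ if $v\in\mathcal S'$ and $\sigma=-1$ if $v\in\mathcal D'$. Since $vv^T\preceq A[v]W$, we have $W^+\succeq(1-\eta)W$.

Call a constraint *bad* if it is counted in $\mathsf{cost}'_\eta(A_\circ)$. We track the potential
$$\Phi(W)=\operatorname{tr}(A_\circ W)-\ln\det(A_\circ W)\ge0.$$
By Lemma 2.1, its initial value is at most $\Phi_0:=2d+d\ln(d/\eta)$.

**Lemma 2.5.** *Let $\tau=\operatorname{tr}(A_\circ W)$. An update changes $\Phi$ by at most $-7\eta^2$ if $v$ is not bad, and by at most $\eta(\tau+2)$ in any case.*

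*Proof.* Let $\rho=A_\circ[v]/A[v]$. Since $\det W^+=(1+\sigma\eta)\det W$, the change equals
$$\sigma\eta\rho-\ln(1+\sigma\eta)\le\sigma\eta(\rho-1)+\eta^2.$$
Suppose that $v$ is not bad. If $\sigma=1$, then $\rho\le(1+\eta)/(1+10\eta)\le1-8\eta$. If $\sigma=-1$, then $\rho\ge1+10\eta$. This proves the first bound. The second follows from $A_\circ\preceq\tau W^{-1}$, which gives $0\le\rho\le\tau$. ∎

*Proof of Theorem 1.3(b).* Choose $m$ and $J$ as in part (a), and perform up to $F=\lfloor\Phi_0/(7\eta^2)\rfloor+1$ updates. Let $k'\le\mathsf{opt}$ be the number of bad constraints. While there are more than $k'+\varepsilon\,\mathsf{opt}/2$ mistakes, an update avoids the bad constraints with probability at least $\varepsilon/3$. By Lemma 2.5, this cannot happen $F$ times in a row.

Hence, with probability at least $(\varepsilon/3)^F$, some iterate has at most $k'+\varepsilon\,\mathsf{opt}/2$ mistakes. Its extension has cost at most $z+k'+\varepsilon\,\mathsf{opt}/2\le(1+\varepsilon)\mathsf{opt}$. Repeat the experiment $O((5/\varepsilon)^d(3/\varepsilon)^F)$ times. ∎

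For polynomial time we must tolerate bad updates, whose damage is proportional to $\tau$. Shrinking $W$ slightly produces a gain that is also proportional to $\tau$.

*Proof of Theorem 1.4.* Take $m=dk$, so that a random $J$ has a target with probability at least $1/e$. After each update, multiply $W^+$ by $1-\gamma$, where $\gamma=\eta^2/d$. This changes the potential by
$$-\gamma\operatorname{tr}(A_\circ W^+)-d\ln(1-\gamma)\le-\frac{\eta^2\tau}{2d}+2\eta^2.$$

While there are more than $2dk/\eta$ mistakes, the chosen one is bad with probability $p\le\eta/(2d)$. The expected change of $\Phi$ in one round is then at most
$$-7\eta^2(1-p)+p\,\eta(\tau+2)-\frac{\eta^2\tau}{2d}+2\eta^2\le-3\eta^2.$$
Since $\Phi\ge0$, the expected number of such rounds is at most $\Phi_0/(3\eta^2)$.

With probability at least $1/2$, we therefore reach an iterate with at most $2dk/\eta$ mistakes within $\lceil\Phi_0/\eta^2\rceil$ rounds. Its extension has cost at most $z+2dk/\eta=O(d/\delta)\cdot\mathsf{opt}$. Each round takes time $n\,d^{O(1)}$, and a constant number of repetitions suffices. ∎

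## 3 A Matching Lower Bound

We give one construction for each of the two terms of $\Lambda$. Let $L=\lfloor\log n\rfloor$, and take $d_0$ large, so that $n$ is large as well. Any multiset of constraint vectors is realized by distinct pairs of points, by translating the pairs, with $u=\ell=1$.

### 3.1 Independent Transversals

Let $K\ge1$ and $h\ge6$ be integers, and consider a 3-CNF formula with at most $Kh/6$ clauses. Split the clauses into $K$ groups of at most $h/3$ clauses each. We may assume that each group is satisfiable, since otherwise the formula is decided.

Form a graph with one class of vertices per group. The vertices of a class are the satisfying assignments to the variables of that group, so there are at most $2^h$ of them. Join two vertices if they lie in the same class or are inconsistent. The formula is satisfiable if and only if the graph has an independent set of size $K$.

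Let $T$ be the number of vertices. Both constructions have one *soft* constraint per vertex, and $O(T^2)$ *hard* constraints, each repeated $T+1$ times. We set $k=T-K$. It suffices to prove two properties.

- **Completeness.** An independent set of size $K$ yields $A\succeq0$ that satisfies, without slack, all hard constraints and $K$ soft ones.
- **Soundness.** If $A\succeq0$ satisfies all hard constraints with slack $\delta$, then the vertices whose soft constraints it satisfies with slack $\delta$ form an independent set.

### 3.2 The Term $d\log n$

**Lemma 3.1.** *The reduction of Theorem 1.2 exists for formulas with $\Omega(dL)$ clauses.*

*Proof.* Take $K=d-1$, $h=\lfloor L/10\rfloor$ and $Z=2^h$. Number the vertices of each class with distinct elements of $[Z]$. To vertex $z$, numbered $a$ in class $i$, assign the vector $x_z=e_i-a\,e_d$.

The soft constraint of $z$ is $2(Z+1)x_z\in\mathcal S$. For each edge $zz'$, we add the hard constraint $x_z+Zx_{z'}\in\mathcal D$. There are $O(T^3)\le n$ constraints in total, since $T\le d\,n^{1/10}$.

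For completeness, let $a_i$ be the number of the selected vertex in class $i$. Put $g=(a_1,\dots,a_K,1)$ and $A=gg^T$. Then $\langle g,x_z\rangle$ is an integer of absolute value less than $Z$, and it vanishes exactly when $z$ is selected. Hence $\langle g,x_z+Zx_{z'}\rangle$ is a nonzero integer for every edge.

For soundness, suppose that both endpoints of an edge satisfy their soft constraints with slack $\delta\le1$. The triangle inequality for the seminorm $\sqrt{A[\cdot]}$ gives $A[x_z+Zx_{z'}]\le1/2$, which violates a hard constraint. ∎

### 3.3 The Term That Depends on the Slack

We will store many codewords in the off-diagonal part of a matrix. To keep the matrix positive semidefinite, we use the following theorem.

**Theorem 3.2** (Marcus, Spielman and Srivastava [17, Theorem 1.4]). *Let $v_1,\dots,v_q$ be independent, finitely supported random vectors with $\sum_i\mathbb E\,v_iv_i^T\preceq I$ and $\mathbb E\|v_i\|^2\le\alpha$ for all $i$. Then $\|\sum_iv_iv_i^T\|\le(1+\sqrt\alpha)^2$ with positive probability.*

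In [17] the expectations sum to exactly $I$. The version above follows by adding short deterministic vectors.

**Lemma 3.3.** *Let $m\ge32$ and $Q\ge16$ be powers of two, and let $b\ge1$ be an integer. Suppose that*
$$6bm\le d,\qquad Q^m\le n^{1/4},\qquad Q^4b\,\delta^2\le2^{-30}.\tag{5}$$
*Then the reduction of Theorem 1.2 exists for formulas with $\Omega(d\,bm\log Q)$ clauses.*

*Proof.* Let $h=(m/8)\log Q$.

*The code.* Greedily choose words of $\{Q,\dots,2Q-1\}^m$ at pairwise Hamming distance at least $m/2$. This yields at least $Q^m/(2^mQ^{m/2})\ge Q^{m/4}$ words. Their squared norms take at most $3mQ^2\le Q^{m/8}$ values. So we can keep $2^h=Q^{m/8}$ codewords with a common squared norm $\nu\in[mQ^2,4mQ^2]$.

Let $\Sigma$ consist of the rows of an $m\times m$ Hadamard matrix and their negatives. Distinct elements of $\Sigma$ differ in at least $m/2$ positions. A uniformly random element has mean zero and identity covariance.

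Choose a power of two $\omega$ with $\rho:=\omega^2\nu\in(1/4,1]$. Consider the vectors $x=\omega\,(\sigma\circ w)$, where $\sigma\in\Sigma$, $w$ is a codeword, and $\circ$ is the entrywise product. Each has $\|x\|^2=\rho$, and its squared entries are at most $4/m$. Two distinct such vectors differ by at least $\omega$ in at least $m/2$ positions. Therefore
$$\langle x,x'\rangle\le\rho-\omega^2m/4\le\rho\,\big(1-1/(16Q^2)\big).\tag{6}$$

*The layout.* Let $g=\lfloor d/(6bm)\rfloor$ and $p=2gbm\le d/3$. Split $\mathbb R^p$ into $g$ chunks of the form $\mathbb R^{bm}\oplus\mathbb R^{bm}$. In each chunk, divide the second summand into $b$ blocks of length $m$. A *cell* consists of a chunk, a row index $j\in[bm]$, and a block. There are $K=gb^2m\ge db/12$ cells, so $Kh=\Omega(d\,bm\log Q)$.

Assign one class of the graph to each cell, and label its vertices with distinct codewords. Replace each vertex by $2m$ mutually adjacent copies that inherit its neighbors, one copy for each $\sigma\in\Sigma$. Each vertex $z$ now has a vector $x_z$, and $T\le2mK2^h\le d^2n^{1/32}$. Since $n\ge d^7$, we have $O(T^3)\le n$.

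For a vertex $z$ in a cell with row index $j$, let $y_z\in\mathbb R^p$ be supported on the chunk of that cell. It equals $e_j$ in the first summand, and $x_z$ in the cell's block of the second summand. Define
$$\beta=\|y_z\|^2=1+\rho,\qquad R=3\lceil\sqrt b\rceil,\qquad\theta=\frac{2\rho}R,\qquad\Delta=\frac{\theta}{16Q^2}.$$
By (5),
$$\Delta\ge\frac1{192\,Q^2\sqrt b}>90\,\delta.\tag{7}$$

*The constraints.* We work in $\mathbb R^p\oplus\mathbb R^p\oplus\mathbb R^p\subseteq\mathbb R^d$, and write $y_z^{(i)}$ for the copy of $y_z$ in the $i$-th summand. The soft constraint of $z$ is
$$A[y_z^{(1)}]\ge\beta+\theta.$$
The hard constraints, each taken with both signs, are
$$A[y_z^{(1)}\pm y_z^{(2)}]\le2\beta,\qquad A[y_z^{(2)}\pm y_z^{(3)}]\ge2\beta\qquad\text{for each vertex }z,$$
$$A[y_z^{(1)}\pm y_{z'}^{(3)}]\le2\beta+2\theta-\Delta\qquad\text{for each edge }zz'.$$

All right-hand sides lie in $[1,6]$. We express $A[y]\le a$ by the vector $\lambda y\in\mathcal S$, where $\lambda$ is rational and $1/(1+\delta)\le\lambda^2a\le1$. We express $A[y]\ge a$ by $\lambda y\in\mathcal D$, where $1\le\lambda^2a\le1+\delta$. Each inequality then implies its constraint without slack. Conversely, the constraint with slack $\delta$ implies the inequality up to an additive error of $18\delta$.

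*Soundness.* Put $a_i(z)=A[y_z^{(i)}]$. Averaging over the two signs cancels the cross terms, so for every vertex $z$,
$$a_1(z)+a_2(z)\le2\beta+18\delta,\qquad a_2(z)+a_3(z)\ge2\beta-18\delta.$$
Thus $a_3(z)\ge a_1(z)-36\delta$. If both endpoints of an edge $zz'$ satisfy their soft constraints, then
$$2\beta+2\theta-72\delta\le a_1(z)+a_3(z')\le2\beta+2\theta-\Delta+18\delta.$$
This contradicts (7).

*Completeness.* An independent set of size $K$ selects one codeword in each cell. It remains independent for any choice of the copies $\sigma$, and we choose them independently and uniformly.

For each chunk, let $B$ be the $bm\times bm$ matrix whose $j$-th row $r_j$ is the concatenation of the $b$ selected vectors with row index $j$. The rows are independent, $\|r_j\|^2\le b$, and $\mathbb E\,r_jr_j^T\preceq(4/m)I$. Apply Theorem 3.2 to the vectors $r_j/(2\sqrt b)$ with $\alpha=1/4$. It gives a choice of copies for which $\|B\|\le3\sqrt b\le R$. Fix such a choice in every chunk.

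Let $X$ be the block-diagonal matrix whose block on each chunk is
$$\frac1R\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
Then $\|X\|\le1$. Also $X[y_z]=2\langle x_z,x_{z^*}\rangle/R$, where $z^*$ is the selected vertex in the cell of $z$. By (6), this equals $\theta$ if $z$ is selected, and is at most $\theta-\Delta$ otherwise.

Take
$$A=(I+X)\oplus(I-X)\oplus(I+X)\oplus0\succeq0.$$
The hard vertex constraints hold with equality. The edge constraints hold because each edge has an unselected endpoint. The $K$ selected vertices satisfy their soft constraints. ∎

### 3.4 Proof of the Lower Bound

*Proof of Theorem 1.2.* Let $\xi=L/(\delta^2d)$, and let $C$ be a large constant. If $d\log(1+\xi)\le CL$, then $\Lambda=O(dL)$ and Lemma 3.1 applies. Assume the opposite, so that $\Lambda=\Theta(d^2\log(1+\xi))$.

Let $Q$ be the largest power of two not exceeding $\max\{16,\xi^{1/1024}\}$. Let $m$ be the largest power of two not exceeding $L/(4\log Q)$. Since $\xi\le n^3$ and $n$ is large, we have $m\ge32$. Moreover, $L/8<m\log Q\le L/4$. Put
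$$b_0=\min\Big\{\frac d{6m},\ \frac{2^{-30}}{Q^4\delta^2}\Big\}.$$
Both $\log Q$ and $\xi/Q^4$ are $\Omega(\log(1+\xi))$. Consequently,
$$b_0\,m\log Q=\Omega\big(d\cdot\min\{\log Q,\ \xi/Q^4\}\big)=\Omega\big(d\log(1+\xi)\big),$$
with implied constants that do not depend on $C$.

Since $d\log(1+\xi)>CL\ge4C\,m\log Q$, a large enough $C$ ensures that $b_0\ge1$. Then $b=\lfloor b_0\rfloor\ge b_0/2$ satisfies (5). Lemma 3.3 handles formulas with $\Omega(d^2\log(1+\xi))=\Omega(\Lambda)$ clauses. Both constructions take time $n^{O(1)}$ and use numbers of $O(\log n)$ bits. ∎

**Corollary 3.4.** *Assume ETH, and consider algorithms that find $A\succeq0$ with $\mathsf{cost}_\delta(A)\le\mathsf{opt}$.*

1. *Let $n=n(d)\ge d^7$ and $\delta=\delta(d)\in[1/n,1]$ be computable in time $n^{O(1)}$. Suppose that $\Lambda$ grows by at most a constant factor from $d$ to $d+1$. Then no algorithm for these parameters runs in time $2^{o(\Lambda)}$.*
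2. *Even for $\delta=1$, no algorithm runs in time $f(d)\,n^{o(d)}$, for any function $f$.*

*Furthermore, the factor $\varepsilon^{-d}$ in Theorem 1.3(a) cannot be replaced by $\varepsilon^{-o(d)}$. For randomized algorithms, these statements assume the randomized version of ETH.*

*Proof.* By the sparsification lemma [15], ETH gives a constant $c'>0$ such that formulas with $N$ clauses cannot be decided in time $O(2^{c'N})$.

For (1), take the least $d\ge d_0$ with $c\Lambda\ge N$. Then $\Lambda=O(N)$, and the reduction takes time $n^{O(1)}=2^{O(\Lambda/d)}=2^{o(N)}$.

For (2), fix a sufficiently large constant $d$ and take $n=2^{\lceil N/(cd)\rceil}$. For large $N$, the reduction and the algorithm together take time $O(2^{c'N})$.

The last claim follows from (2), because a $(1+\varepsilon)$-approximation with $\varepsilon=1/(2n)$ has cost at most $\mathsf{opt}$. ∎

## 4 Conclusions

With slack $\delta$ in the thresholds, robust Mahalanobis metric learning has complexity $2^{\Theta(\Lambda)}$ under ETH. Only $O(d)$ constraints have to be guessed. The rest of the search pays for numerical precision, and the lower bound shows that both costs are necessary.

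Our results are theoretical, and we have not evaluated the algorithms experimentally. We do not know whether the factor $O(d/\delta)$ of Theorem 1.4 is optimal in polynomial time. The exact joint dependence on $\varepsilon$, $d$ and $\delta$ among nearly-linear time algorithms is also open. Finally, it would be interesting to find the corresponding trade-off when $A$ is required to have low rank, since our algorithms rely on the freedom to add a multiple of the identity.
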